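\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\PV}{\mathcal{P}(\mathcal{V})}
\newcommand{\IPV}{{\rm int}(\mathcal{P}(\mathcal{V}))}

\title{\LARGE \bf Time-Optimal Mean-Field Control of Markov Chains with Capped Rates: An Exponential Lower Bound and a Uniform Upper Bound on Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
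In this paper, we bound the number of switches needed to steer the density of a Markov chain with $M$ states in minimum time, when each transition rate can be chosen between zero and a fixed cap. Firstly, for every $M\geq 18$ we construct a connected bidirected graph, with degrees at most $10$ and all caps equal to one, on which this number is exponential. Every strictly positive initial density has arbitrarily close targets whose time-optimal controls all switch one rate at least $2^{\lfloor (M-18)/10\rfloor}$ times. If time is not minimized, $M-1$ constant pieces suffice for the same targets. Secondly, we prove that on any directed graph, every density that is reachable at a given time is reachable at that time by a bang-bang control with at most $M^{8M}$ pieces. This bound is independent of the caps, the horizon and the two densities. The results determine the exponent of the worst-case number of switches up to a factor of order $\log M$.
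\end{abstract}

\section{INTRODUCTION}

A swarm of robots that change tasks at random can be steered through the forward equation of a continuous time Markov chain (CTMC), with the transition rates as inputs \cite{berman}. Elamvazhuthi, Deshmukh, Kawski and Berman \cite{part1} proved that on a strongly connected graph, any strictly positive density can be steered to any other in arbitrarily short time by a piecewise constant control. Later work treated boundary targets and systems with few controlled edges \cite{part2,automatica}. The short transfer times in \cite{part1} rely on arbitrarily large rates. When the rates are capped there is a minimum time, and one can ask whether it is still attained by a control with few pieces.

Several lines of work bear on this question. For linear systems with real spectrum, Feldbaum's theorem bounds the number of switches of each input by the dimension minus one, under a normality assumption \cite{pontryagin}. With complex eigenvalues, the number typically grows with the horizon \cite{dalin}. Miller \cite{miller} proved that a linear objective for a finite CTMC is optimized over a finite horizon by a policy with finitely many switches. His setting admits no bound in terms of the number of states alone (see Example \ref{ex:triangle}). Finite-time reachable sets of the forward equation under norm bounds on the generator were recently studied in \cite{bobadilla}. A different bang-bang problem asks for factorizations of a whole transition matrix into single-edge factors, with no constraint on time \cite{johansen,robert}.

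This paper contains two results. First, we show that the controllability theorem of \cite{part1} cannot be made time-optimal with a subexponential number of pieces (Theorem \ref{thm:lower}). The obstruction occurs on bidirected graphs of bounded degree with equal caps, on every horizon, and for an open set of targets. Second, we show that $M^{8M}$ bang-bang pieces suffice on every graph with $M$ vertices (Theorem \ref{thm:upper}). We are not aware of an earlier superpolynomial lower bound, or of an earlier horizon-independent upper bound, for this system.

Repeated doubling is a familiar source of exponential examples, as in network flows \cite{zadeh} and rectifier networks \cite{telgarsky}. The difficulty here is that on short horizons every vertex integrates its input, which damps fast oscillations. Our graph therefore regenerates the signal at each stage from its zero crossings. For the upper bound, we rank the vertices by their costates and show that each rank changes hands only polynomially often while the ranks above it are fixed.

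\section{NOTATION}

Our notation follows \cite{part1}. The directed graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ has $M\geq 2$ vertices and no loops. It is {\it bidirected} if the reverse of every edge is an edge, and the {\it degree} of a vertex is then its number of neighbors. We write $\PV$ for the simplex of probability vectors and $\IPV$ for its strictly positive elements. The standard basis vectors are $\mathbf{e}_i$, and $a_+=\max\{a,0\}$. A function has {\it constant sign} on a set if it is everywhere positive, everywhere negative, or everywhere zero there.

A {\it face} of a compact convex set $R\subset\mathbb{R}^M$ is a convex subset that contains every segment of $R$ whose relative interior it meets. Faces are compact, and a face of a face is a face.

\section{PROBLEM FORMULATION}

Each edge $e=(i,j)$ has a cap $c_{ij}>0$ and a control matrix $\mathbf{B}_e=(\mathbf{e}_j-\mathbf{e}_i)\mathbf{e}_i^T$. We set $c_{ij}=0$ for $(i,j)\notin\mathcal{E}$, and $\Lambda=\max_i\sum_j c_{ij}$. The density of agents obeys
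\begin{equation}\label{eq:sys}
\dot{\x}(t)=\sum_{e\in\mathcal{E}}u_e(t)\mathbf{B}_e\x(t),\qquad 0\leq u_{ij}(t)\leq c_{ij},
\end{equation}
with $\x(0)=\x^0\in\PV$. A {\it control} is a measurable function $\uu$ that satisfies these bounds. The transition matrices of \eqref{eq:sys} are column-stochastic, and its generators have $\ell^1$ operator norm at most $2\Lambda$. Since $x_i(t)\geq e^{-\Lambda t}x^0_i$, the set $\IPV$ is invariant.

\begin{definition}
The {\bf reachable set} $R_T(\x^0)$ consists of the endpoints $\x(T)$ of all controls on $[0,T]$. A control on $[0,T]$ with endpoint $\z$ is {\bf time-optimal} if $\z\notin R_{T'}(\x^0)$ for all $T'<T$.
\end{definition}

\begin{definition}
A control has {\bf at most $K$ pieces} if $[0,T]$ can be divided into at most $K$ intervals, on each of which it is almost everywhere constant. It is {\bf bang-bang} if each $u_{ij}$ takes only the values $0$ and $c_{ij}$.
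\end{definition}

Controls with at most $K$ pieces and bounded horizon are parametrized by a compact set of values and durations. The endpoint depends continuously on these parameters and on $\x^0$. We will use this compactness several times.

\begin{problem}\label{prob}
Estimate the least number $K(M)$ with the following property. For every graph with $M$ vertices, all caps, every $\x^0$, and every target that is reachable from $\x^0$ in finite time, some time-optimal control has at most $K(M)$ pieces.
\end{problem}

\section{ANALYSIS}

\subsection{Controllability and Optimality}

We first record that few pieces are needed when some extra time is allowed.

\begin{proposition}\label{prop:easy}
Let $\mathcal{G}$ be strongly connected with least cap $c$. Let $\z\in\IPV$ and $\rho=\min_i z_i$.

(a) Any $\y\in\PV$ can be steered to $\z$ by a bang-bang control with at most $M-1$ pieces, in time at most $M\|\z-\y\|_1/(2c\rho)$.

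(b) If $\z\in R_T(\x^0)$ and $K$ is a positive integer, then $\x^0$ can be steered to $\z$ with at most $K+M-1$ pieces in time at most $T+2M\Lambda^2T^2/(c\rho K)$.
\end{proposition}

\begin{proof}
(a) By strong connectivity, $\z-\y=\sum_{(i,j)\in\mathcal{E}}\beta_{ij}(\mathbf{e}_j-\mathbf{e}_i)$ with $\beta_{ij}\geq0$. By Carath\'eodory's theorem for cones, we may assume that the vectors with $\beta_{ij}>0$ are linearly independent. Their edges then form a forest, and $\beta_{ij}\leq\|\z-\y\|_1/2$.

Use these edges one at a time at full rate, moving the mass $\beta_{ij}$ along $(i,j)$. Order them so that the edges entering a vertex precede those leaving it. After the transfer along $(i,j)$, vertex $i$ still holds at least $z_i$. The transfer therefore takes time at most $c^{-1}\log(1+\beta_{ij}/\rho)\leq\beta_{ij}/(c\rho)$.

(b) Replace a control that reaches $\z$ by its averages over $K$ intervals of length $h=T/K$. On each interval, both transition matrices are within $2\Lambda^2h^2$ of $\mathbf{I}+\sum_e\mathbf{B}_e\int u_e\,dt$. The endpoint thus moves by at most $4\Lambda^2T^2/K$ in $\ell^1$. Correct this error by (a).
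\end{proof}

Optimal controls are governed by the dynamic programming equation
\begin{equation}\label{eq:back}
\dot v_i=\sum_{j}c_{ij}(v_j-v_i)_+,\qquad \vv(0)=\w\in\mathbb{R}^M,
\end{equation}
in which the time variable is the time to go. Its right-hand side is globally Lipschitz. The following verification lemma is standard; compare \cite{miller}.

\begin{lemma}\label{lem:verify}
Every control on $[0,T]$ satisfies
\begin{equation}\label{eq:dual}
\w\cdot\x(T)\leq\vv(T)\cdot\x^0.
\end{equation}
Equality holds if, for every edge and almost every $t$,
\begin{equation}\label{eq:greedy}
u_{ij}(t)=\begin{cases}c_{ij}&\text{when } v_j(T-t)>v_i(T-t),\\ 0&\text{when } v_j(T-t)<v_i(T-t).\end{cases}
\end{equation}
If $\x^0\in\IPV$, then \eqref{eq:greedy} is also necessary for equality. Moreover, each $v_i$ is nondecreasing and at most $\max_j w_j$.
\end{lemma}

\begin{proof}
The derivative of $\vv(T-t)\cdot\x(t)$ is
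\[
\sum_{(i,j)\in\mathcal{E}}x_i\big[u_{ij}(v_j-v_i)-c_{ij}(v_j-v_i)_+\big],
\]
with $\vv$ evaluated at $T-t$. Each bracket is nonpositive, and it vanishes exactly when \eqref{eq:greedy} holds. Integration gives the first three assertions. Monotonicity is clear from \eqref{eq:back}. The upper bound follows from the equality case with $\x^0=\mathbf{e}_i$.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $M\geq18$ and $L=2^{\lfloor(M-18)/10\rfloor}$. There is a connected bidirected graph with $M$ vertices, degrees at most $10$ and all caps equal to $1$, with an edge $e^*$ for which the following holds. For every $\x^0\in\IPV$ and every $T>0$, there is a target $\z\in\IPV$ such that:

(a) The minimum time from $\x^0$ to $\z$ is $T$.

(b) There are $L+1$ disjoint open intervals on which, in every time-optimal control, $u_{e^*}$ is alternately $0$ and $1$ almost everywhere.

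(c) For all targets in a neighborhood of $\z$ in $\PV$, no time-optimal control has at most $L$ pieces.
\end{theorem}

Since $\|\z-\x^0\|_1\leq20T$, such targets occur arbitrarily close to $\x^0$.

The proof rests on a cascade of scalar equations, which we analyze first. Each stage emits a narrow spike whenever its input crosses zero. It then subtracts the mean of the spikes and integrates twice. The output is close to a train of parabolic arcs, with twice as many zeros as the input.

Put $\theta_1=-1/2$ and $\theta_k=2^{-k-1}$ for $k\geq2$. For $\epsilon>0$ and $s\in[0,1]$, let $\zeta_1\equiv1$ and
\begin{equation}\label{eq:cascade}
\begin{aligned}
\xi_k'&=\zeta_k-6\epsilon\xi_k, &\xi_k(0)&=\theta_k,\\
\zeta_{k+1}'&=4\psi_k-2^{k+1}-5\epsilon\zeta_{k+1}, &\zeta_{k+1}(0)&=0,
\end{aligned}
\end{equation}
where
\[
\psi_k(s)=\epsilon^{-2}\big(\epsilon e^{-6\epsilon s}-|\xi_k(s)|\big)_+.
\]

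\begin{lemma}\label{lem:double}
For each $n\geq1$ and all sufficiently small $\epsilon$, the function $\xi_n$ takes strictly alternating signs at $2^{n-1}+1$ points of $(0,1)$.
\end{lemma}

\begin{proof}
Let $Z_k$ be the set of odd multiples of $2^{-k}$ in $(0,1)$. These sets are disjoint, $Z_0$ is empty, and $|Z_k|=2^{k-1}$ for $k\geq1$. Define $\bar\zeta_1=1$, $\bar\xi_1(s)=s-1/2$, and
\begin{align*}
\bar\zeta_{k+1}(s)&=4\,|Z_k\cap[0,s)|-2^{k+1}s,\\
\bar\xi_{k+1}(s)&=2^{-k-2}-2^k\,{\rm dist}(s,2^{1-k}\mathbb{Z})^2.
\end{align*}
Then $\bar\xi_k(s)=\theta_k+\int_0^s\bar\zeta_k$. The zero set of $\bar\xi_k$ in $[0,1]$ is $Z_k$. At each point of $Z_k$, the function $\bar\zeta_k$ is continuous and equals $\pm1$.

We claim that, as $\epsilon\to0$, the functions $\zeta_k$ are uniformly bounded and converge to $\bar\zeta_k$ uniformly on compact subsets of $[0,1]\setminus Z_{k-1}$. This is trivial for $k=1$. Suppose that it holds for $k$. By variation of constants and dominated convergence, $\xi_k\to\bar\xi_k$ uniformly on $[0,1]$. Also $\xi_k'\to\bar\zeta_k$ uniformly on a fixed neighborhood of $Z_k$.

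Since $|\xi_k|\leq\epsilon$ on the support of $\psi_k$, this support shrinks to $Z_k$. Hence $|\xi_k'|\to1$ uniformly on it. On a small fixed interval around a point of $Z_k$, and for small $\epsilon$, the function $\xi_k$ is strictly monotone and its range contains $[-\epsilon,\epsilon]$. Substitute $y=\xi_k(s)$ and use $\int_{\mathbb{R}}(a-|y|)_+dy=a^2$ for $a>0$. The integral of $\psi_k$ over this interval lies between
\[
e^{-12\epsilon}/\max|\xi_k'|\quad\text{and}\quad1/\min|\xi_k'|,
\]
where the extrema are taken over the support. It therefore tends to $1$.

So $\psi_k\geq0$ concentrates to a unit mass at each point of $Z_k$. Variation of constants in the second equation of \eqref{eq:cascade} now gives the claim for $k+1$.

In particular, $\xi_n\to\bar\xi_n$ uniformly, and $\bar\xi_n$ changes sign at each of the $2^{n-1}$ points of $Z_n$.
\end{proof}

\begin{proof} (of Theorem \ref{thm:lower}).
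Let $n=\lfloor(M-8)/10\rfloor$, so that $L=2^{n-1}$. We build a graph on which \eqref{eq:back} contains the cascade \eqref{eq:cascade} exactly.

{\it The graph.} Start with disjoint sets $P_0$ and $Q_0$ of four vertices each. For $k=1,\dots,n$, add ten vertices $p_k$, $q_k$ and $a_k^r,b_k^r$, $1\leq r\leq4$. Set
\[
P_k=\{a_k^1,b_k^1,a_k^2,b_k^2\},\qquad Q_k=\{a_k^3,b_k^3,a_k^4,b_k^4\}.
\]
Join the following by edges in both directions:
\begin{itemize}
\item $a_k^r$ to $b_k^r$;
\item $a_k^r$ to all of $P_{k-1}$, and $b_k^r$ to all of $Q_{k-1}$;
\item $p_k$ to all of $P_k$, and $q_k$ to all of $Q_k$.
\end{itemize}
This uses $10n+8$ vertices. Any remaining vertices form a bidirected path attached to $q_1$. The graph is connected and its degrees are at most $10$. Let $e^*=(b_n^3,a_n^3)$.

{\it The vector $\w$.} Let
\[
\alpha_1=\epsilon^2,\qquad\alpha_{k+1}=\epsilon^4\alpha_k/2,\qquad\mu_k=2^k\epsilon^2\alpha_k,
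\]
and $(\sigma_1,\dots,\sigma_4)=(1,-1,0,0)$. Let $\w$ equal $\epsilon/4$ on $P_0$, zero on $Q_0$ and at each $q_k$, $-\mu_k/4$ at $p_k$, and $-1$ on the attached path. Finally, let
\begin{align*}
w_{a_k^r}&=-k+\tfrac12\alpha_k(\theta_k+\sigma_r\epsilon),\\
w_{b_k^r}&=-k-\tfrac12\alpha_k(\theta_k+\sigma_r\epsilon).
\end{align*}
As $\epsilon\to0$, each $w_i$ tends to an integer, which we call the level of $i$. By Lemma \ref{lem:verify}, $0\leq\dot v_i\leq10(n+1)$ for small $\epsilon$. Fix $\epsilon<T$ so small that Lemma \ref{lem:double} applies and every $v_i$ stays within $1/4$ of its level on $[0,\epsilon]$.

{\it The dynamics on $[0,\epsilon]$.} Vertices of level zero have only neighbors of lower level, so their values are constant. Each $a_k^r$ and $b_k^r$ has five neighbors of higher level and one of the same level. Write $v(S)=\sum_{i\in S}v_i$, and define
\[
d_k^r=v_{a_k^r}-v_{b_k^r},\qquad D_k=v(P_k)-v(Q_k).
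\]
Equation \eqref{eq:back} becomes
\begin{align*}
\dot v_{a_k^r}&=v(P_{k-1})+\gamma_k^r-5v_{a_k^r}+(-d_k^r)_+,\\
\dot v_{b_k^r}&=v(Q_{k-1})+\gamma_k^r-5v_{b_k^r}+(d_k^r)_+,
\end{align*}
where $\gamma_k^r=-\mu_k/4$ for $r=1,2$ and $\gamma_k^r=0$ for $r=3,4$. Taking differences and sums gives
\begin{align}
\dot d_k^r&=D_{k-1}-6d_k^r,\label{eq:d}\\
\dot D_k&=|d_k^1|+|d_k^2|-|d_k^3|-|d_k^4|-\mu_k-5D_k.\label{eq:D}
\end{align}
Here $D_0\equiv\epsilon$ and $D_k(0)=0$ for $k\geq1$. Put $d_k=d_k^3$. By \eqref{eq:d}, we have $d_k^r=d_k+\sigma_r\alpha_k\epsilon e^{-6t}$. For $\eta\geq0$,
\[
|d+\eta|+|d-\eta|-2|d|=2(\eta-|d|)_+.
\]
Hence \eqref{eq:D} reads
\[
\dot D_k=2\big(\alpha_k\epsilon e^{-6t}-|d_k|\big)_+-\mu_k-5D_k.
\]
Since $2\epsilon^4\alpha_k/\alpha_{k+1}=4$ and $\epsilon^2\mu_k/\alpha_{k+1}=2^{k+1}$, the functions
\[
\xi_k(s)=d_k(\epsilon s)/\alpha_k,\qquad\zeta_k(s)=\epsilon D_{k-1}(\epsilon s)/\alpha_k
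\]
solve \eqref{eq:cascade}. By Lemma \ref{lem:double}, $d_n$ has alternating strict signs on $L+1$ disjoint open subintervals of $(0,\epsilon)$.

{\it The target.} Continue $\vv$ to $[0,T]$, and let $\z$ be the endpoint of a control that satisfies \eqref{eq:greedy}. Then $\z\in\IPV$ and $\w\cdot\z=\vv(T)\cdot\x^0$.

On a strongly connected graph, the only equilibria of \eqref{eq:back} are the constant vectors. As $\w$ is not constant, uniqueness of solutions implies that $\dot\vv$ never vanishes. Thus $\vv(t)\cdot\x^0$ is strictly increasing, and \eqref{eq:dual} shows that $\z$ cannot be reached before time $T$. This proves (a).

Every control that reaches $\z$ at time $T$ gives equality in \eqref{eq:dual}, so it satisfies \eqref{eq:greedy}. Thus $u_{e^*}(t)=1$ where $d_n(T-t)>0$, and $u_{e^*}(t)=0$ where $d_n(T-t)<0$, almost everywhere. This proves (b).

Finally, suppose that targets $\z^m\to\z$ have time-optimal controls with at most $L$ pieces. By Proposition \ref{prop:easy}(a), their minimum times are at most $T+o(1)$. By compactness, a control with at most $L$ pieces reaches $\z$ in time at most $T$. This contradicts (a) and (b), and proves (c).
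\end{proof}

\subsection{Upper Bound}

We now return to arbitrary graphs and caps.

\begin{theorem}\label{thm:upper}
Let $\mathcal{G}$ be any directed graph with $M$ vertices and any caps. For every $\x^0\in\PV$ and $T>0$, each point of $R_T(\x^0)$ is reached at time $T$ by a bang-bang control with at most $M^{8M}$ pieces. In particular, every target that is reachable in finite time has a time-optimal control of this kind.
\end{theorem}

The proof uses three lemmas. The first is known in greater generality \cite{miller,camlibel}, and we include a short proof.

\begin{lemma}\label{lem:finite}
For every solution of \eqref{eq:back}, finitely many points divide $[0,T]$ into open intervals on which all differences $v_i-v_j$ have constant sign.
\end{lemma}

\begin{proof}
Call a formal power series in $h$ positive if its first nonzero coefficient is positive. The coefficient of $h^r$ in $f_+$ then depends only on the coefficients of $f$ up to order $r$. Hence, for any $t_0$, equation \eqref{eq:back} recursively determines a formal solution in $h=t-t_0$ with constant term $\vv(t_0)$.

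This series solves the constant linear system selected by its own signs. It therefore converges, and its sum has those signs for small $h>0$. By uniqueness, the sum equals $\vv(t_0+h)$ for such $h$. The same argument applies with $h=t_0-t$. Compactness of $[0,T]$ completes the proof.
\end{proof}

Call an interval {\it $k$-ordered} if there are distinct vertices $i_1,\dots,i_k$ such that, throughout the interval,
\[
v_{i_1}\geq\dots\geq v_{i_k}\geq v_j\quad\text{for all other vertices } j.
\]

\begin{lemma}\label{lem:order}
For every solution of \eqref{eq:back}, the interval $[0,T]$ can be divided into at most $N=M^{8(M-1)}$ intervals that are $M$-ordered.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:verify}, a vertex with the largest initial value keeps the largest value. So $[0,T]$ is $1$-ordered. It suffices to divide a $k$-ordered interval $J$, with $1\leq k<M$, into at most $M^8$ intervals that are $(k+1)$-ordered.

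Let $A=\{i_1,\dots,i_k\}$ and $B=\mathcal{V}\setminus A$. On $J$, the functions $v_a$, $a\in A$, solve a constant triangular linear system. Their span $\mathcal{F}$ is therefore closed under differentiation. It is also annihilated by a product of $k$ operators $d/dt+\lambda$ with $\lambda$ real. By Rolle's theorem, a nonzero element of $\mathcal{F}$ has at most $k-1$ zeros.

For $i\in B$, define
\[
F_i(t,y)=\sum_{a\in A}c_{ia}(v_a(t)-y)=f_i(t)-\kappa_iy,
\]
where $f_i\in\mathcal{F}$ and $\kappa_i$ is constant. Let $m=\max_{i\in B}v_i$. Then $\dot v_i\geq F_i(t,v_i)$, with equality whenever $v_i=m$.

By Lemma \ref{lem:finite}, $J$ is a finite union of consecutive intervals, on each of which we can choose a {\it leader} $i\in B$ with $v_i\equiv m$. Suppose that the leader changes from $i$ to $j$ at time $t$. The $C^1$ function $v_j-v_i$ is zero at $t$ and nonnegative just after $t$, so
\begin{equation}\label{eq:overtake}
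F_j(t,m(t))\geq F_i(t,m(t)).
\end{equation}

{\it Step 1: a first subdivision.} For $i,j\in B$ with $\kappa_i\neq\kappa_j$, define the curve $\phi_{ij}=(f_i-f_j)/(\kappa_i-\kappa_j)\in\mathcal{F}$. Then
\begin{equation}\label{eq:compare}
F_i(t,y)-F_j(t,y)=(\kappa_i-\kappa_j)(\phi_{ij}(t)-y).
\end{equation}
For each such curve $\phi$ and each $i\in B$, let $g_{i,\phi}=F_i(t,\phi)-\dot\phi\in\mathcal{F}$. While $i$ is the leader,
\begin{equation}\label{eq:gap}
\tfrac{d}{dt}(m-\phi)=g_{i,\phi}-\kappa_i(m-\phi).
\end{equation}
Consider the differences of two curves, the functions $g_{i,\phi}$, and the differences $f_i-f_j$. Up to sign, their number is at most $M^4/8+M^3/2+M^2/2\leq M^4/2$. Cut $J$ at the zeros of those that do not vanish identically. This gives at most $M^5$ open intervals on which all of them have constant sign.

Fix one such interval $J'$. List the distinct curves on it as $\phi_1<\dots<\phi_p$, where $0\leq p\leq M(M-1)/2$, and put $\phi_{p+1}=+\infty$. Every difference $F_i-F_j$ has constant sign on each strip $\{(t,y):t\in J',\ \phi_r(t)<y<\phi_{r+1}(t)\}$.

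{\it Step 2: contact from below.} Let $\phi$ be a curve and $t\in J'$. We claim that if $m(t)=\phi(t)$ and $m\leq\phi$ near $t$, then $m=\phi$ near $t$.

Let $i$ and $j$ be the leaders just before and just after $t$, possibly equal. The one-sided derivatives in \eqref{eq:gap} give $g_{i,\phi}(t)\geq0\geq g_{j,\phi}(t)$. On the other hand, \eqref{eq:overtake} gives $g_{j,\phi}(t)\geq g_{i,\phi}(t)$. Both functions thus vanish at $t$, and hence on $J'$. The claim follows from \eqref{eq:gap}.

{\it Step 3: no excursions.} We claim that there are no $r\leq p$ and $t_1<t_2$ in $J'$ such that $m=\phi_r$ at $t_1$ and $t_2$, and $m>\phi_r$ in between.

Otherwise, choose such an excursion with $r$ maximal. By maximality, $m\leq\phi_{r+1}$ on $[t_1,t_2]$. The set where equality holds excludes both endpoints, is closed, and is open by Step 2. It is therefore empty, and the graph of $m$ over $(t_1,t_2)$ lies in a single strip.

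Let $i$ and $j$ be the first and last leaders of the excursion. Applying \eqref{eq:overtake} at each change of leader shows that $F_j\geq F_i$ on the whole strip. By continuity, $g_{j,\phi_r}\geq g_{i,\phi_r}$ on $J'$. These two functions have constant sign. Since $m$ leaves $\phi_r$ upward at $t_1$, equation \eqref{eq:gap} forces $g_{i,\phi_r}>0$. Since $m$ returns at $t_2$, it forces $g_{j,\phi_r}<0$. This is a contradiction.

{\it Step 4: counting.} By Step 3, each set $\{t\in J':m(t)\leq\phi_r(t)\}$ is an interval, possibly empty or a point. By Step 2, $m-\phi_r$ has constant sign in its interior. Cut $J'$ at the endpoints of these intervals. We obtain at most $2p+1\leq M^2$ open intervals on which every $m-\phi_r$ has constant sign.

On each of them, all the functions $F_i(t,m(t))-F_j(t,m(t))$ have constant sign, by \eqref{eq:compare} and the choice of $J'$. These signs divide $B$ into linearly ordered classes. By \eqref{eq:overtake}, the class of the leader never decreases.

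Consider the period during which the leaders belong to one class, and let $i$ be the first of them. Throughout this period, $\dot m=F_i(t,m)$ almost everywhere and $\dot v_i\geq F_i(t,v_i)$. The two functions agree initially, so $v_i\geq m$ and hence $v_i=m$. The period is thus $(k+1)$-ordered, with $i_{k+1}=i$. There are at most $M$ classes, so we have used at most $M^5\cdot M^2\cdot M=M^8$ intervals.
\end{proof}

Lemma \ref{lem:order} will handle the extreme points of the reachable set. To treat the other points, we need its face structure.

\begin{lemma}\label{lem:convex}
(a) The set $R_T(\x^0)$ is compact and convex. Each of its extreme points is reached by a bang-bang control with at most $N$ pieces.

(b) Let $\x^0\in\IPV$, and let the endpoints of $\uu$ and $\uu'$ lie in a face $C$ of $R_T(\x^0)$. For any $s\in[0,T]$, the control that follows $\uu$ until time $s$ and $\uu'$ afterward also has its endpoint in $C$.
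\end{lemma}

\begin{proof}
We use the usual superposition of fluxes. Let $\x$ and $\x'$ be nonnegative solutions of \eqref{eq:sys}, of any total mass, with controls $\uu$ and $\uu'$. Then $\x+\x'$ is a solution with the control
\[
(u_{ij}x_i+u'_{ij}x'_i)/(x_i+x'_i),
\]
which we set to zero when the denominator vanishes. In particular, reachable sets are convex.

(a) Let $\mathcal{K}$ be the compact set of endpoints of bang-bang controls on $[0,T]$ with at most $N$ pieces. Given $\w$, apply Lemma \ref{lem:order}. Set $u_{ij}(t)=c_{ij}$ if $j$ precedes $i$ in the order at time $T-t$, and $u_{ij}(t)=0$ otherwise. This control satisfies \eqref{eq:greedy}. Every linear functional thus attains its maximum over $R_T(\x^0)$ on $\mathcal{K}$. Hence $R_T(\x^0)$ is the convex hull of $\mathcal{K}$, which proves (a).

(b) Let $\y,\y'$ be the states of the two trajectories at time $s$. Let $\Phi,\Phi'$ be their transition matrices from $s$ to $T$. Since $\y'$ is strictly positive, there is $\lambda\in(0,1/2)$ with $\lambda\y\leq\y'/2$ in every coordinate. Write
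\[
\tfrac12(\Phi\y+\Phi'\y')=\lambda\Phi'\y+(1-\lambda)\tilde\z,
\]
where
\[
(1-\lambda)\tilde\z=\Phi(\y/2)+\Phi'(\y'/2-\lambda\y).
\]
By superposition, $\tilde\z$ is reachable in time $T-s$ from
\[
\frac{(1/2-\lambda)\y+\y'/2}{1-\lambda},
\]
which belongs to $R_s(\x^0)$ by convexity. Thus both $\tilde\z$ and $\Phi'\y$ lie in $R_T(\x^0)$. A strict convex combination of them lies in the face $C$, so $\Phi'\y\in C$.
\end{proof}

The remaining step follows one control for as long as the target stays reachable, and then reduces the dimension. Arguments of this type are classical in bang-bang theory; compare \cite{halkin,johansen}.

\begin{proof} (of Theorem \ref{thm:upper}).
We show by induction on $d$ that the following holds for all $\x^0\in\IPV$ and all $T$. If $\z$ lies in a face $C$ of $R_T(\x^0)$ of dimension at most $d$, then $\z$ is reached at time $T$ by a bang-bang control with at most $(d+1)N$ pieces. The case $d=0$ is Lemma \ref{lem:convex}(a).

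For $d>0$, choose an extreme point of $C$. Let $\uu^*$ be a bang-bang control with at most $N$ pieces that reaches it, and let $\x^*$ be its trajectory. Define
\[
C_s=C\cap R_{T-s}(\x^*(s)),\qquad0\leq s\leq T.
\]
The set $C_s$ is a nonempty face of $R_{T-s}(\x^*(s))$. These sets decrease from $C_0=C$ to $C_T=\{\x^*(T)\}$.

A point of $C_s$ is the endpoint of a control that agrees with $\uu^*$ until time $s$. For $s'>s$, replace this control by $\uu^*$ on $[s,s']$. By Lemma \ref{lem:convex}(b), the new endpoint lies in $C_{s'}$. It follows that, in Euclidean distance,
\begin{equation}\label{eq:lip}
{\rm dist}(\y,C_{s'})\leq4\Lambda(s'-s)\quad\text{for all }\y\in C_s.
\end{equation}
Hence ${\rm dist}(\z,C_s)$ is continuous in $s$, and there is a last time $s_0$ with $\z\in C_{s_0}$. If $s_0=T$, then $\uu^*$ reaches $\z$.

Otherwise, for $s>s_0$, let $\mathbf{n}_s$ be the unit vector pointing to $\z$ from its nearest point in $C_s$. This vector is parallel to the affine hull of $C_{s_0}$, and $\mathbf{n}_s\cdot(\y-\z)\leq0$ for $\y\in C_s$. Let $\mathbf{n}$ be a limit point of $\mathbf{n}_s$ as $s\downarrow s_0$. By \eqref{eq:lip}, $\mathbf{n}\cdot(\y-\z)\leq0$ for all $\y\in C_{s_0}$. The functional $\y\mapsto\mathbf{n}\cdot\y$ is not constant on $C_{s_0}$, because $\mathbf{n}$ is a unit vector parallel to its affine hull.

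So $\z$ lies in a face of $R_{T-s_0}(\x^*(s_0))$ of dimension at most $d-1$. Follow $\uu^*$ until $s_0$, and then apply the induction hypothesis. This completes the induction.

Taking $C=R_T(\x^0)$ and $d=M-1$ gives at most $MN\leq M^{8M}$ pieces. If $\x^0$ is on the boundary of $\PV$, apply a control that reaches $\z$ to strictly positive initial densities tending to $\x^0$. The endpoints tend to $\z$, and each is reached with at most $M^{8M}$ bang-bang pieces. Compactness gives the result for $\x^0$. Compactness also shows that the infimum of the times at which $\z$ is reachable is attained by such a control.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} give the following answer to Problem \ref{prob} for $M\geq18$:
\begin{equation}\label{eq:answer}
2^{\lfloor(M-18)/10\rfloor}<K(M)\leq2^{8M\log_2M}.
\end{equation}

The upper bound uses the freedom to set a rate to zero, which makes $\dot v_i$ depend only on $v_i$ and the values above it. The next example shows that without this freedom, the number of pieces needed at a prescribed time can grow with the horizon.

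\begin{example}\label{ex:triangle}
Consider the directed cycle on three vertices, with rates restricted to $[1,2]$. Replace \eqref{eq:back} by
\[
\dot v_i=\max_{u\in[1,2]}u\,(v_{i+1}-v_i),
\]
with indices modulo $3$. Take $\w$ nonconstant, so that $\vv(t)$ is never a constant vector. Let $\x^0\in\IPV$, and let $\z$ be the endpoint of a control that attains these maxima along $\vv(T-t)$. As in Lemma \ref{lem:verify}, every control that reaches $\z$ at time $T$ attains them almost everywhere.

Suppose that such a control has constant rates $(a,b,c)$ on an interval. The differences $v_{i+1}-v_i$ then obey a planar linear system with characteristic polynomial
\[
\lambda^2+(a+b+c)\lambda+ab+bc+ca.
\]
The discriminant is convex in each rate, and checking the corners of $[1,2]^3$ shows that it is at most $-3$. So some difference is a nonzero damped sinusoid of angular frequency at least $\sqrt3/2$. It cannot change sign, since its rate would then take both values $1$ and $2$. Each piece thus has length at most $2\pi/\sqrt3$, and at least $\sqrt3\,T/(2\pi)$ pieces are needed.
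\end{example}

\section{CONCLUSION}

We have shown that when each rate ranges from zero to a cap, every reachable density has a time-optimal bang-bang control whose number of pieces is bounded in terms of $M$ alone. This number must be at least exponential in $M$, even for nearby densities on bidirected graphs of bounded degree with equal caps. The lower bound concerns the exact minimum time. For a strictly positive target on a strongly connected graph, Proposition \ref{prop:easy} shows that a delay $\delta$ can be met with $O(M+M\Lambda^2T^2/(c\rho\delta))$ pieces.

Two questions remain open. The first is whether the factor $\log_2M$ in \eqref{eq:answer} can be removed. The second is whether exponential switching occurs on the chain and grid graphs used in the simulations of \cite{part1}.

\end{document}
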